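\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{itheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Inf}{[\N]^\omega}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mfd}{\mathfrak{d}}
\newcommand{\mfh}{\mathfrak{h}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Pal}{\operatorname{Pal}}
\newcommand{\Bad}{\operatorname{Bad}}
\newcommand{\res}{{\upharpoonright}}

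\title{The Existence of a Global One-Bit Coloring\\ for Hallucination Detection Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Kleinberg and Pabbaraju showed that one bit can be attached to each string of each infinite language, once and for all, so that every countable collection becomes identifiable in the limit. Their learner is promised that the target lies in its collection. We ask what a global annotation can do without this promise. The basic task is \emph{hallucination detection}: a learner built for a model $L$ sees the annotated strings of an arbitrary target $K$, and must decide in the limit whether $L\subseteq K$. Negative examples solve this task for all $L$ and $K$. Can one bit per positive example take their place?

We prove that ZFC, if consistent, does not decide this question. Under the Continuum Hypothesis, or just $\mfd=\aleph_1$, there is a single two-color scheme under which every model has a detector that is correct for every target. In the Mathias model, no scheme with finitely many colors has this property. There, no such scheme even lets a learner converge to an infinite subset of the target, given a model that is promised to hallucinate only finitely many strings.

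ZFC does settle the neighboring questions. Two colors suffice for any prescribed $\aleph_1$ models, with a Borel scheme if there are countably many. No finite palette suffices if one detector must serve all models through membership queries. Our main lower bound assumes no regularity of the coloring. We show that in the Mathias model any successful scheme yields $\aleph_1$ Borel partial schemes, and we defeat all of them at once by infinite-dimensional Ramsey theory.
\end{abstract}

\section{Introduction}

A language model is trained on text that is assumed to be valid, and we would like to know whether everything it produces is valid as well. Gold's framework \cite{Gol67} gives a clean setting for such questions. An adversary enumerates a target language $K$ in an order of its choice, and a learner makes a guess after each string. The learner succeeds if its guesses are correct from some point on. In \emph{identification in the limit}, the guess is the name of $K$ in a known countable collection. Gold and Angluin \cite{Gol67,Ang80} showed that this is rarely possible, because positive examples never refute a guess that is too large.

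\paragraph{Coloring schemes.}
Recent work removes this obstacle by annotating the examples, first with traces of a computation \cite{PSV26}, and then with abstract colors \cite{CKP26b}. Charikar, Kleinberg and Pabbaraju \cite{CKP26a} reduced the annotation to its minimum. They assign a red--blue coloring to the strings of every infinite language, so that any countable collection is identifiable from the colored examples. The scheme is \emph{global}: the coloring of $K$ does not depend on the learner's collection. It is built by transfinite recursion, and they prove that no Borel scheme with finitely many colors can do the same.

\paragraph{Learning without realizability.}
The appeal of a global scheme is that data can be annotated by someone who knows nothing about the learner. But in that situation there is no reason for the target to be among the learner's candidates, and the theorem of \cite{CKP26a} covers only targets that are. For an arbitrary target, exact identification is the wrong goal. What we can still ask is whether a given candidate is safe to use.

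This is \emph{hallucination detection}, introduced by Karbasi, Montasser, Sous and Velegkas \cite{KMSV25}. A \emph{model} is a language $L$, thought of as the set of possible outputs of a trained system. A \emph{detector} for $L$ must decide in the limit whether $L\subseteq K$. For targets from a known countable collection, detection for all models is equivalent to identification \cite{KMSV25}. For arbitrary targets, no infinite $L$ has a detector that uses only unannotated positive examples. With negative examples the task is easy: accept $L$ until one of its strings is labeled as invalid. This leads to our question.

\begin{quote}
\emph{Is there one way of attaching a bit to each string of each language, under which every model has a detector that is correct for every target?}
\end{quote}

The bound on the palette is what makes this difficult. If the number of colors may grow with the string, however slowly, then the colors of an infinite $K$ can simply spell out longer and longer prefixes of its characteristic sequence.

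\paragraph{The present work: An answer that depends on the axioms.}
We first show that the answer is yes when the models are limited in number. The target is unrestricted, and may be finite.

\begin{itheorem}[Up to $\aleph_1$ models, see Corollary~\ref{cor:upper}]\label{thm:intro1}
For every family of at most $\aleph_1$ models, there is a 2-coloring scheme under which each model in the family has a detector that is correct for every target. If the family is countable, the scheme can be chosen Borel.
\end{itheorem}

In particular, one Borel scheme serves all computably enumerable models. As in \cite{CKP26a}, learners are arbitrary functions of the data, and we do not require them to be computable.

To state the main result, we introduce a much weaker task. A scheme supports \emph{stable generation} if, for each countable collection of infinite languages, some learner converges to an infinite subset of $K$ whenever $K$ \emph{contains} a member of the collection. The subset need not belong to the collection, and it may be as sparse as the learner likes. Detectors for all models give stable generation, since the learner can use the first candidate that they accept. Below, $\mfd$ is the dominating number, which equals $\aleph_1$ under the Continuum Hypothesis.

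\begin{itheorem}[Independence, see Corollary~\ref{cor:upper} and Theorem~\ref{thm:mathias}]\label{thm:intro2}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mfd=\aleph_1$, there is a 2-coloring scheme under which every model has a detector that is correct for every target.
\item[(b)] In the Mathias model, no scheme with finitely many colors supports stable generation.
\end{enumerate}
Hence, if ZFC is consistent, then for each finite $k\ge2$ it neither proves nor refutes that some $k$-coloring scheme supports hallucination detection for all models. The same holds for stable generation.
\end{itheorem}

The scheme in (a) also identifies every countable collection. Moreover, once the target is known to contain one of countably many infinite models, the learner can reconstruct its negative examples after finitely many restarts (Remark~\ref{rem:negative}). Part (b) already fails for collections consisting of the cofinite subsets of a single language. It also shows that $\aleph_1$ in Theorem~\ref{thm:intro1} cannot be raised in ZFC, since the Mathias model has only $\aleph_2$ languages. The size of the continuum does not explain the difference: $\mfd=\aleph_1$ is also consistent with $2^{\aleph_0}=\aleph_2$ \cite{Bla10}.

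\paragraph{The role of the quantifiers.}
In Theorem~\ref{thm:intro2} the detector is chosen for the model, just as the learner of \cite{CKP26a} is chosen for the collection. The detectors of \cite{KMSV25} instead receive the model through membership queries. For arbitrary targets, that stronger requirement is refutable.

\begin{itheorem}[No single detector, see Theorem~\ref{thm:single}]\label{thm:intro3}
For no scheme with finitely many colors, Borel or not, is there one detector that makes finitely many membership queries to the model in each round and is correct for all models and all infinite targets.
\end{itheorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Models to be served & Finite palette, arbitrary target\\
\hline
Countably many & 2 colors, Borel (Theorem~\ref{thm:intro1})\\
At most $\aleph_1$ & 2 colors (Theorem~\ref{thm:intro1})\\
All, with a detector for each & independent of ZFC (Theorem~\ref{thm:intro2})\\
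All, with one query-based detector & impossible (Theorem~\ref{thm:intro3})\\
\hline
\end{tabular}
\caption{When terminal colorings allow hallucination detection.}
\end{table}

\paragraph{Related work.}
The lower bound of \cite{CKP26a} concerns Borel schemes, and the Axiom of Choice gets around it. Theorem~\ref{thm:intro2}(b) concerns all schemes, in a universe where Choice holds. Mehrotra, Saberi, Velegkas and Yi \cite{MSVY26} study colorings with order-independent sample bounds, still for targets inside a countable collection. H{\o}gsgaard and Pabbaraju \cite{HP26} drop realizability in a statistical setting without annotations. Generation in the limit is due to Kleinberg and Mullainathan \cite{KM24}, and generators whose support stabilizes were studied in \cite{KMV25}. Our lower bound uses stability. We do not know whether ZFC yields a finite-palette scheme for the version of the task in which the output may keep changing.

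Independence from ZFC entered learning theory with the work of Ben-David et al.\ \cite{BHM19}, and was recently shown for proper positive-only learning \cite{BMM26}. Those results turn on the cardinality of an uncountable domain. Here the domain is the set of finite strings, and each learner is a countable object. The object whose existence is undecided is the annotation scheme.

\section{Overview of Techniques}

\subsection{Upper Bounds}

Suppose each string is given a public \emph{label}, which is a finite binary word. We color a string of $K$ red only if its label is a prefix of the characteristic sequence of $K$. Red strings then certify that other strings are absent. One labeling can serve any compact class of infinite languages, such as the supersets of an infinite model. We call this a \emph{code}.

We will use $\aleph_1$ codes, of which only countably many are relevant to any one detector. The detector must find out which code is in use, and there is no spare color with which to announce it. So we make the codes \emph{separated}: no language colored by one code looks like part of a language colored by another. This is possible because every code has a weakness. A red string far out determines the colors of all short strings, and a later code can deliberately produce a pair of colors that violates this rule.

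\subsection{Lower Bounds}

\paragraph{Borel partial schemes.}
We first show that a Borel rule for coloring a Ramsey-positive set of languages always admits an imitation: a sublanguage that receives the same colors while omitting important strings. This refines the lower bound of \cite{CKP26a}.

\paragraph{From arbitrary schemes to Borel ones.}
An arbitrary scheme has no regularity, so we look for regularity in the learners. In the Mathias model, take the model $L$ to be a generic real. The learner for $L$ is a Borel function of countably many generic reals. This gives a Borel family of learners, almost all of which succeed on any fixed target that almost contains their model.

We then consider all colorings on which a non-negligible set of these learners has converged. They form a $\boldsymbol\Sigma^1_2$ set, and hence a union of $\aleph_1$ Borel sets. The colorings used by the scheme are among them, and cannot imitate any of the others, because a non-negligible set of learners contains a successful one. This produces $\aleph_1$ Borel partial schemes without imitations, which together color every infinite subset of some infinite set. Each covers a Ramsey null set of languages. In the Mathias model, a union of $\aleph_1$ Ramsey null sets is Ramsey null, which is a contradiction.

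\section{Preliminaries}

We identify strings with elements of $\N$. A language is a nonempty subset of $\N$, identified with its characteristic sequence in $2^\N$. We write $\Inf$ for the set of infinite languages, and $A\subseteq^*B$ if $A\setminus B$ is finite.

A \emph{colored language} with $k$ colors is a function $x:\N\to\{0,1,\dots,k\}$, with domain $\dom x=\{u:x(u)\ne0\}$. We write $x\sqsubseteq x'$ if $x'$ agrees with $x$ on $\dom x$. A \emph{$k$-coloring scheme} assigns to each language $K$ a colored language $c_K$ with domain $K$. It is Borel if $K\mapsto c_K$ is a Borel map. Our lower bounds use only infinite $K$.

An \emph{example} from $x$ is a pair $(u,x(u))$ with $u\in\dom x$. An \emph{enumeration} of $x$ lists all these examples in some order, with repetitions allowed. A \emph{learner} is a function on finite sequences of examples.

\begin{definition}[Detection]
Fix a scheme. A class $\mcK$ of languages is \emph{decidable in the limit} if some learner, for every language $K$ and every enumeration of $c_K$, converges to ``yes'' when $K\in\mcK$ and to ``no'' otherwise. A \emph{detector} for $L$ is such a learner for the class $\{K:L\subseteq K\}$.
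\end{definition}

\begin{definition}[Stable generation]
A \emph{generator} is a learner with values in $\Inf$. It \emph{succeeds} on $x$ if, on every enumeration of $x$, its output is eventually a fixed subset of $\dom x$. A scheme \emph{supports stable generation} if for every countable $\mcC\subseteq\Inf$, some generator succeeds on $c_K$ for all $K$ that contain a member of $\mcC$.
\end{definition}

If every model has a detector, the scheme supports stable generation. Indeed, let $\mcC=\{L_0,L_1,\dots\}$. In round $t$, output $L_i$ for the least $i\le t$ whose detector says ``yes'', or $\N$ if there is none. This converges to the first member of $\mcC$ contained in $K$.

\paragraph{Locking sequences.}
A finite sequence $T$ of examples from $x$ \emph{locks} a learner $\Lambda$ on $x$ if $\Lambda(TT')=\Lambda(T)$ for every finite sequence $T'$ of examples from $x$. We use three observations, which go back to Blum and Blum \cite{BB75}.
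\begin{enumerate}
\item[(L1)] If $\Lambda$ converges on every enumeration of $x$, then some $T$ locks it on $x$. Otherwise we could alternate forever between forcing a change and presenting the next example.
\item[(L2)] If $T$ locks $\Lambda$ on $x$, then $\Lambda$ converges to $\Lambda(T)$ on some enumeration of $x$.
\item[(L3)] If $T$ locks $\Lambda$ on $x'$, and $T$ consists of examples from $x\sqsubseteq x'$, then $T$ locks $\Lambda$ on $x$.
\end{enumerate}

\paragraph{Ramsey theory and descriptive set theory.}
A \emph{Mathias condition} is a pair $(s,A)$ with $s\subseteq\N$ finite, $A\in\Inf$, and every element of $s$ below $\min A$. It determines the set $[s,A]=\{m\in\Inf:s\subseteq m\subseteq s\cup A\}$. A set $\mcX\subseteq\Inf$ is \emph{completely Ramsey} if for every $(s,A)$ there is an infinite $A'\subseteq A$ with $[s,A']\subseteq\mcX$ or $[s,A']\cap\mcX=\emptyset$. It is \emph{Ramsey null} if the second alternative can always be achieved. We use the following published facts. Here $\mfh$ is the distributivity number, and $\mfh\ge\aleph_1$ in ZFC.
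\begin{enumerate}
\item[(F1)] The completely Ramsey sets form a $\sigma$-algebra containing the analytic sets \cite{GP73,Sil70,Ell74}.
\item[(F2)] A union of fewer than $\mfh$ Ramsey null sets is Ramsey null \cite{Ple86}.
\item[(F3)] An analytic subset of a product of Polish spaces has a uniformizing function that is measurable for the $\sigma$-algebra generated by the analytic sets (Jankov--von Neumann, see \cite{Kec95}).
\item[(F4)] Every $\boldsymbol\Sigma^1_2$ set, and so every coanalytic set, is a union of $\aleph_1$ Borel sets (Sierpi\'nski, see \cite{Jec03}).
\item[(F5)] The number $\mfd$ is the least size of a family of compact subsets of $\Inf$ such that every compact subset of $\Inf$ lies inside one of them \cite{Bla10}.
\end{enumerate}

\section{A 2-coloring for hallucination detection}

A \emph{compact class} is a subset of $\Inf$ that is closed in $2^\N$. If $\mcK$ is a compact class, then for every $n$ there is $n'$ such that every member of $\mcK$ meets $[n,n')$. For infinite $L$, the class $\{K:L\subseteq K\}$ is compact.

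\begin{definition}[Code]
A \emph{code} on a compact class $\mcK$ is a continuous map $E:\mcK\to\Inf$ with $E(K)\subseteq K$, together with binary words $\ell_E(u)$ for $u\in\N$, such that
\begin{enumerate}
\item[(i)] $|\ell_E(u)|\to\infty$ as $u\to\infty$, and
\item[(ii)] if $u\in E(K)$, then $\ell_E(u)$ is a prefix of $K$.
\end{enumerate}
Codes $E$ on $\mcK$ and $F$ on $\mcK'$ are \emph{separated} if for all $K\in\mcK$ and $K'\in\mcK'$,
\[
F(K')\cap K\ne E(K)\qquad\text{and}\qquad E(K)\cap K'\ne F(K').
\]
\end{definition}

We think of $E(K)$ as the red strings of $K$. Since $E(K)$ is infinite, its labels determine $K$. Thus, for $K,K'\in\mcK$,
\begin{equation}\label{eq:self}
E(K')\cap K=E(K)\quad\Longrightarrow\quad K'=K.
\end{equation}

\begin{lemma}\label{lem:code}
Given a compact class $\mcK$ and countably many codes on compact classes, there is a code on $\mcK$ that is separated from each of them.
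\end{lemma}

\begin{proof}
List the given codes as $F_0,F_1,\dots$, with repetitions if needed. If there are none, ignore every step that mentions them. List all binary words without repetition as $\tau_0,\tau_1,\dots$. We cut $\N$ into consecutive finite stretches, one for each $j$, and give every string in stretch $j$ the label $\tau_j$. This ensures (i).

Stretch $j$ contains three intervals $I_j<J_j<O_j$, chosen in that order. Write $F=F_{|\tau_j|}$.
\begin{itemize}
\item $I_j$ meets every member of $\mcK$.
\item By continuity and compactness, $F(K')\cap I_j$ depends only on the first $n$ bits of $K'$, for some $n$. The interval $J_j$ meets every member of $\mcK$, and starts so late that $|\ell_F(v)|\ge n$ for all $v\in J_j$.
\item $O_j$ meets every set in the range of $F_j$. This is possible because that range is a compact class.
\end{itemize}

We now define $E(K)$ for $K\in\mcK$. If $\tau_j$ is not a prefix of $K$, no string in stretch $j$ is red. Otherwise, let $u=\min(K\cap I_j)$ and $v=\min(K\cap J_j)$. Make $v$ red. The languages $K'\in\dom F$ with prefix $\ell_F(v)$ all agree on whether $u\in F(K')$. Make $u$ red exactly when $u\notin F(K')$ for all of them. No other string in the stretch is red.

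The map $E$ is continuous and satisfies (ii). Each $E(K)$ is infinite, since $K$ has infinitely many prefixes. So $E$ is a code.

To check separation, fix $i$, $K\in\mcK$ and $K'\in\dom F_i$. The set $F_i(K')$ meets $O_i$ and $E(K)$ does not, so $E(K)\cap K'\ne F_i(K')$. Next suppose that $F_i(K')\cap K=E(K)$. Let $\tau_j$ be the prefix of $K$ of length $i$, and take $u,v$ as above. Then $v\in F_i(K')$, so $\ell_{F_i}(v)$ is a prefix of $K'$. By construction, $u\in E(K)$ if and only if $u\notin F_i(K')$. As $u\in K$, this is a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(\mcK_\alpha)_{\alpha<\eta}$ be compact classes, where $\eta\le\omega_1$. There is a 2-coloring scheme under which every compact class contained in some $\mcK_\alpha$ is decidable in the limit. If $\eta$ is countable, the scheme is Borel.
\end{theorem}

\begin{proof}
Each $\alpha<\eta$ has countably many predecessors. So by Lemma~\ref{lem:code} and transfinite recursion, there are pairwise separated codes $E_\alpha$ on $\mcK_\alpha$. The \emph{type} of a language $K$ is the least $\gamma$ with $K\in\mcK_\gamma$, if there is one. If $K$ has type $\gamma$, color $E_\gamma(K)$ red and the rest of $K$ blue. If $K$ has no type, color all of it blue. For countable $\eta$, this scheme is continuous on each of countably many Borel pieces, and hence Borel.

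Fix a compact class $\mcK\subseteq\mcK_\alpha$. List the ordinals $\beta\le\alpha$ as $\beta_0,\beta_1,\dots$, with repetitions if needed. In round $t$, with $S_t$ the set of strings seen so far, the learner computes two values in $\N\cup\{\infty\}$:
\begin{itemize}
\item $i_t$ is the least $i$ such that, for some $K'\in\mcK\cap\mcK_{\beta_i}$, the set $E_{\beta_i}(K')\cap S_t$ is exactly the set of red strings seen;
\item $n_t$ is the least $n$ such that no member of $\mcK$ agrees with $S_t$ on $[0,n)$.
\end{itemize}
It says ``yes'' if and only if it has seen a red string and $i_t<n_t$.

If the target $K$ has no type, then $K\notin\mcK$ and the learner always says ``no''. So let $K$ have type $\gamma$. A red string eventually appears. The test defining $i_t$ only becomes harder as $t$ grows. By compactness, an index $i$ passes it in every round if and only if
\[
E_{\beta_i}(K')\cap K=E_\gamma(K)\quad\text{for some }K'\in\mcK\cap\mcK_{\beta_i}.
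\]
By separation and \eqref{eq:self}, this holds if and only if $\beta_i=\gamma$ and $K\in\mcK$.

If $K\in\mcK$, then $\gamma\le\alpha$, so $i_t$ converges to an index of $\gamma$. Also $n_t\to\infty$, since $S_t$ eventually agrees with $K$ on any given initial segment. The learner converges to ``yes''. If $K\notin\mcK$, then $i_t\to\infty$. As $\mcK$ is closed, some prefix of $K$ is a prefix of no member of $\mcK$, so $n_t$ is eventually bounded. The learner converges to ``no''.
\end{proof}

\begin{corollary}\label{cor:upper}
Theorems~\ref{thm:intro1} and~\ref{thm:intro2}(a) hold. If $\mfd=\aleph_1$, then one 2-coloring scheme makes every compact class decidable in the limit.
\end{corollary}

\begin{proof}
A finite model needs no colors: wait until all its strings have appeared. For Theorem~\ref{thm:intro1}, apply Theorem~\ref{thm:upper} to the classes $\{K:L\subseteq K\}$, where $L$ ranges over the infinite models in the family. If $\mfd=\aleph_1$, apply it to the family given by (F5).
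\end{proof}

\begin{remark}[Identification and negative examples]\label{rem:negative}
Assume $\mfd=\aleph_1$. Each singleton $\{L\}$ with $L$ infinite is a compact class, so the scheme identifies every countable collection of infinite languages. Now suppose only that $K$ contains one of countably many infinite models. The detectors find such a model in the limit. For that model, the index $i_t$ converges, and so the learner finds the type $\gamma$ of $K$ in the limit. From then on, the labels $\ell_{E_\gamma}(u)$ of the red strings are correct prefixes of $K$, of unbounded length. After finitely many restarts, the learner therefore has all the negative examples of $K$.
\end{remark}

\section{No finite palette suffices in the Mathias model}

Throughout this section, the number $k$ of colors is finite and fixed.

\subsection{Borel partial schemes}

A \emph{marked language} is a triple $z=(x,A,B)$, where $x$ is a colored language and $A,B$ are infinite subsets of $\dom x$. Its domain is $\dom x$. We say that $(x,A,B)$ \emph{imitates} $(x',A',B')$ if
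\[
x\sqsubseteq x',\qquad A=A'\cap\dom x,\qquad B=B'\cap\dom x,\qquad B\ne B'.
\]
In words, the first triple is a restriction of the second that loses an element of $B'$.

The next lemma builds on \cite{CKP26a}. Its first step is their canonicalization argument. Its second step is a variant of their coherent sets, arranged so that the omitted strings are marked.

\begin{lemma}[Imitation Lemma]\label{lem:imitation}
Let $Y$ be a Borel set of marked languages in which no member imitates another. Then the domains of the members of $Y$ form a Ramsey null set.
\end{lemma}

\begin{proof}
The set of domains is analytic. If it is not Ramsey null, then by (F1) it contains some $[s,X]$. By (F3), choose for each $K\in[s,X]$ a member $(x_K,A_K,B_K)$ of $Y$ with domain $K$, measurably. For $u\in K$, let $d_K(u)$ record $x_K(u)$ and whether $u$ lies in $A_K$ and in $B_K$. This takes at most $4k$ values. By (F1), each set $\{K\in[s,X]:u\in K,\ d_K(u)=i\}$ is completely Ramsey.

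\emph{Step 1: Colors depend only on prefixes.}
Shrink $X$ to $X_0$ so that $d_K\res s$ is constant on $[s,X_0]$. Given $X_n$, let $u_n=\min X_n$. There are finitely many sets $\sigma$ with $s\cup\{u_n\}\subseteq\sigma\subseteq s\cup\{u_0,\dots,u_n\}$. Shrink $X_n\setminus\{u_n\}$ to $X_{n+1}$ so that, for each of them, $d_K(u_n)$ has a constant value $f(\sigma)$ on $[\sigma,X_{n+1}]$. Let $X'=\{u_0,u_1,\dots\}$. Then
\[
d_K(u)=f(K\cap[0,u])\qquad\text{for all }K\in[s,X']\text{ and }u\in K\setminus s.
\]

\emph{Step 2: Building an imitation.}
Call $\sigma$ a \emph{stem} if it is the union of $s$ and a finite subset of $X'$. A stem \emph{extends} $\sigma$ if it has $\sigma$ as an initial segment. For $u\in X'$ above $\sigma$, let
\[
\Pal(\sigma,u)=\{f(\rho):\rho\text{ is a stem extending }\sigma\text{ with }\max\rho=u\}.
\]
Choose $\sigma$ to minimize $p=\liminf_{u\in X'}|\Pal(\sigma,u)|$. Let $U$ be the infinite set of $u$ with $|\Pal(\sigma,u)|=p$. If $\tau$ extends $\sigma$, then $\Pal(\tau,u)\subseteq\Pal(\sigma,u)$ for $u$ above $\tau$. By the minimality of $p$,
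\begin{equation}\label{eq:pal}
\Pal(\tau,u)=\Pal(\sigma,u)\quad\text{for all sufficiently large }u\in U.
\end{equation}

We build stems $\sigma_n\subseteq\tau_n$ that extend $\sigma$, starting from $\sigma_0=\tau_0=\sigma$. Given these, let $H$ consist of $\tau_n$ and all larger elements of $X'$. Pick $a_n\in B_H$ above $\tau_n$, and put $\tau=H\cap[0,a_n]$. Pick $u\in U$ above $a_n$ for which \eqref{eq:pal} holds, and let $\sigma_{n+1}=\sigma_n\cup\{u\}$. Then $f(\sigma_{n+1})\in\Pal(\sigma,u)=\Pal(\tau,u)$. So some stem $\tau_{n+1}$ extending $\tau$ has maximum $u$ and satisfies $f(\tau_{n+1})=f(\sigma_{n+1})$.

Let $K=\bigcup_n\sigma_n$ and $K'=\bigcup_n\tau_n$. Both lie in $[s,X']$, we have $K\subseteq K'$, and $d_K=d_{K'}\res K$. Each $a_n$ lies outside $K$. It lies in $B_{K'}$, because $K'$ and the corresponding $H$ agree up to $a_n$. So the triple chosen for $K$ imitates the one chosen for $K'$, a contradiction.
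\end{proof}

As a first application, we rule out a single detector. Its answer $D^L(T)$ on a finite sequence $T$ is determined by finitely many membership queries to $L\subseteq\N$, and so is continuous in $L$.

\begin{theorem}\label{thm:single}
There is no $k$-coloring scheme with a query-based detector $D$ such that $D^L$ decides $L\subseteq K$ in the limit for all $L$ and all infinite $K$.
\end{theorem}

\begin{proof}
Suppose there is. Say that $T$ \emph{confirms} $L$ on $x$ if $T$ locks $D^L$ on $x$ with the answer ``yes''. This is a closed condition on $(L,x)$. Let $Y_T$ be the set of triples $(x,\dom x,\dom x)$, with $\dom x$ infinite, such that $T$ confirms $\dom x$ on $x$ and confirms no proper superset of $\dom x$ on $x$. For each $u$, the set of $x$ with $u\notin\dom x$ on which $T$ confirms some $L\supseteq\dom x\cup\{u\}$ is closed, being a projection of a compact set. Hence $Y_T$ is Borel.

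By (L1) and (L2), the triple $(c_K,K,K)$ lies in some $Y_T$ for every infinite $K$. If one member of $Y_T$, with coloring $x$, imitated another, with coloring $x'$, then by (L3) $T$ would confirm $\dom x'\supsetneq\dom x$ on $x$. This is excluded. By Lemma~\ref{lem:imitation}, $\Inf$ is a countable union of Ramsey null sets, contradicting (F2).
\end{proof}

\subsection{Borel strategies for the Mathias iteration}

Let $\PP_\kappa$ be the countable support iteration of Mathias forcing of length $\kappa$. Its generic reals are written $m=(m_\xi)_{\xi<\kappa}$. A condition $q$ lies in the generic filter if and only if $m_\xi\in[q(\xi)]$ for each $\xi$ in its support, where $q(\xi)$ is evaluated by the preceding part of the filter. The \emph{Mathias model} is $W=V[G]$, where $V$ satisfies the Continuum Hypothesis and $G\subseteq\PP_{\omega_2}$ is generic. Write $W_\delta$ for the extension by the first $\delta$ steps. We use the following standard facts; see \cite{Bau83}, \cite{Bla10} and \cite[Sections 1--2]{SS00}.
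\begin{enumerate}
\item[(M1)] In $W$, we have $\mfh=2^{\aleph_0}=\aleph_2$.
\item[(M2)] For $\delta<\omega_2$, the model $W$ is a generic extension of $W_\delta$ by the iteration $\PP_{\omega_2}$ of $W_\delta$.
\item[(M3)] For every function $c\in W$ from reals to reals, there is $\delta<\omega_2$ such that the restriction of $c$ to $W_\delta$ belongs to $W_\delta$, and the reals of $W_\delta$ form an elementary substructure of the reals of $W$ in second-order arithmetic with a symbol for $c$. (This is the usual L\"owenheim--Skolem argument, which gives an $\omega_1$-club of such $\delta$.)
\item[(M4)] Every infinite subset of a Mathias real over a transitive model of enough set theory is again a Mathias real over that model \cite{Mat77}.
\end{enumerate}

\begin{definition}[Strategy]
Let $1\le\gamma<\omega_1$. A \emph{strategy} of length $\gamma$ is a sequence $b=(b_\xi)_{\xi<\gamma}$, where $b_\xi$ is a Borel map from $(\Inf)^\xi$ to Mathias conditions. Its \emph{body} is the Borel set
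\[
[b]=\{r\in(\Inf)^\gamma: r_\xi\in[b_\xi(r\res\xi)]\text{ for all }\xi<\gamma\}.
\]
A subset of $(\Inf)^\gamma$ is \emph{positive} if it contains the body of a strategy.
\end{definition}

The \emph{first move} $b_0$ is a single Mathias condition $(s,A)$. Every element of $[s,A]$ is the first coordinate of some $r\in[b]$. Replacing $A$ by an infinite subset gives a strategy with a smaller body. Given an increasing map $e:\gamma\to\kappa$, a strategy also defines a condition $q_b\in\PP_\kappa$, whose coordinate $e(\xi)$ names $b_\xi((m\circ e)\res\xi)$. This condition forces $m\circ e\in[b]$.

The next lemma is a form of the Borel representation of Mathias iterations, due to Judah and Shelah \cite{JS88} and Shelah and Spinas \cite[Section 3]{SS00}. We include a proof of the version that we need.

\begin{lemma}\label{lem:reading}
Let $\kappa\ge1$ and $p\in\PP_\kappa$. Let $N$ be a countable elementary submodel of a sufficiently large $H(\theta)$, with $\kappa,p\in N$. Let $\pi:N\to M$ be its transitive collapse, let $\gamma=\pi(\kappa)$, and let $e=\pi^{-1}\res\gamma$. There are a strategy $b$ of length $\gamma$ and a Borel map $r\mapsto G_r$ on $[b]$ with the following properties.
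\begin{enumerate}
\item[(a)] $G_r$ is an $M$-generic filter on $\pi(\PP_\kappa)$ that contains $\pi(p)$ and has generic sequence $r$.
\item[(b)] Suppose $G\subseteq\PP_\kappa$ is generic over the universe, and its generic sequence $m$ satisfies $r:=m\circ e\in[b]$. Then $p\in G$, and each name $\dot y\in N$ for a real has $\dot y^G=\pi(\dot y)^{G_r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an enumeration of $M$, and write $Q_\beta$ for the iteration of length $\beta$ computed in $M$. We prove the following by induction on $\beta\le\gamma$. For all $\alpha<\beta$ and $q\in Q_\beta$, there is a Borel procedure that starts from any $M$-generic $G_\alpha\subseteq Q_\alpha$ containing $q\res\alpha$. At each stage $\xi\in[\alpha,\beta)$ it plays a Mathias condition, and receives an arbitrary $r_\xi$ from the set that this condition determines. It outputs an $M$-generic $G_\beta\subseteq Q_\beta$ that extends $G_\alpha$, contains $q$, and has the $r_\xi$ as its new generic reals.

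If $\beta=\xi+1$, first obtain $G_\xi$ containing $q\res\xi$, using the inductive hypothesis when $\alpha<\xi$. Let $(s,A)$ be the value of $q(\xi)$. Meet the dense sets of $M[G_\xi]$ in the order given by their names, always taking the first available extension. This produces a Mathias real $w\in[s,A]$ over $M[G_\xi]$, as a Borel function of $G_\xi$. Play $(s,w\setminus s)$. By (M4), every response $r_\xi$ is a Mathias real over $M[G_\xi]$, and it lies in $[s,A]$. Adjoin its filter to obtain $G_\beta$.

If $\beta$ is a limit, fix $\alpha=\alpha_0<\alpha_1<\cdots$ cofinal in $\beta$, and list the dense subsets $D_0,D_1,\dots$ of $Q_\beta$ in $M$. Let $q_0=q$. Suppose that $q_n\res\alpha_n\in G_{\alpha_n}$. By genericity, some $q_{n+1}\le q_n$ in $D_n$ has $q_{n+1}\res\alpha_n\in G_{\alpha_n}$; take the first. Run the procedure from $\alpha_n$ to $\alpha_{n+1}$ for $q_{n+1}\res\alpha_{n+1}$. The conditions $q_n$ generate an $M$-generic filter $G_\beta$. Its restriction to $\alpha_n$ is generic and contained in $G_{\alpha_n}$, so the two are equal. Every choice is made from a countable set by a Borel rule, so the procedure is Borel.

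Take $\alpha=0$, $\beta=\gamma$ and $q=\pi(p)$. On sequences that have not followed the procedure, play $(\emptyset,\N)$. This gives $b$ and (a).

For (b), note that (a) persists in the extension, by absoluteness. Put $e(\gamma)=\kappa$. We show by induction on $\xi\le\gamma$ that each $q\in\PP_{e(\xi)}\cap N$ lies in $G\res e(\xi)$ if and only if $\pi(q)\in G_r\res\xi$. This statement for $\xi$ implies that $\PP_{e(\xi)}$-names in $N$ for reals have matching values, because $G_r\res\xi$ contains a condition deciding each bit. For the inductive step, the support of $q$ is countable and belongs to $N$, so it lies in the range of $e$. By the inductive hypothesis, each coordinate of $q$ evaluates to the same Mathias condition on the two sides. The corresponding generic reals are also the same. Membership in either filter is decided by these data, which completes the induction. The case $\xi=\gamma$ gives (b).
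\end{proof}

\begin{corollary}\label{cor:sigma}
If a countable union of Borel subsets of $(\Inf)^\gamma$ is positive, then one of them is positive.
\end{corollary}

\begin{proof}
Suppose $[b]\subseteq\bigcup_iR_i$. This inclusion is absolute, so $q_b\in\PP_\gamma$ forces $m\in\bigcup_iR_i$. Some $p\le q_b$ forces $m\in R_i$ for a fixed $i$. Apply Lemma~\ref{lem:reading}(a) with $\kappa=\gamma$, where $N$ also contains a Borel code for $R_i$. The collapse fixes $\gamma$ and this code. For every $r$ in the body of the resulting strategy, $M[G_r]$ satisfies $r\in R_i$. By Borel absoluteness, $r\in R_i$.
\end{proof}

\subsection{Arbitrary coloring schemes}

Generators form a Polish space, namely a countable power of $\Inf$. Call a generator $\Lambda$ \emph{good} for $x$ if some $T$ locks it on $x$, and every $T$ that locks it on $x$ has $\Lambda(T)\subseteq\dom x$. Both locking and goodness are Borel relations. By (L1) and (L2), a generator that succeeds on $x$ is good for $x$.

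We first replace an arbitrary assignment of generators to models by a Borel family. Reflection arguments of this kind underlie the Covering Property Axiom \cite{CP04,Zap08}.

\begin{proposition}\label{prop:reflect}
The following holds in the Mathias model. Let $c$ be a $k$-coloring scheme. Suppose that for every infinite $L$, some generator is good for $c_K$ whenever $L\subseteq^*K$. Then there are a strategy $b$, of some length $\gamma$, and a Borel map $\Phi$ from $(\Inf)^\gamma$ to generators, such that for every infinite $K$ the set
\[
\Bad_K=\{r\in[b]: r_0\subseteq^*K\text{ and }\Phi(r)\text{ is not good for }c_K\}
\]
is not positive.
\end{proposition}

\begin{proof}
Choose $\delta$ for $c$ by (M3). The conclusion is a sentence of second-order arithmetic with a symbol for $c$, since countable ordinals, strategies and Borel maps are coded by reals. So it suffices to prove it in $W_\delta$.

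By (M2), view $W$ as a $\PP_{\omega_2}$-extension of $W_\delta$, with generic sequence $m$. Apply the hypothesis in $W$ to $L=m_0$. We obtain, in $W_\delta$, a name $\dot\Lambda$ for a generator and a condition $p$ that forces
\begin{equation}\label{eq:forced}
\dot\Lambda\text{ is good for }c_K\text{ for every }K\in W_\delta\text{ with }m_0\subseteq^*K.
\end{equation}
Work in $W_\delta$, and apply Lemma~\ref{lem:reading} with $\kappa=\omega_2$ and $\dot\Lambda\in N$. This gives $\gamma$, $e$ and $b$, with $e(0)=0$. Let $\Phi(r)=\pi(\dot\Lambda)^{G_r}$ for $r\in[b]$, and let $\Phi$ be constant elsewhere.

Suppose that $[b']\subseteq\Bad_K$ for some $K$ and some strategy $b'$. This inclusion is absolute, so $q_{b'}$ forces $m\circ e\in\Bad_K$. By Lemma~\ref{lem:reading}(b), it then forces that $p$ is in the generic filter and that $\dot\Lambda=\Phi(m\circ e)$. It also forces that $m_0\subseteq^*K$ and that this generator is not good for $c_K$. This contradicts \eqref{eq:forced}.
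\end{proof}

\begin{theorem}\label{thm:mathias}
In the Mathias model, for every $k$-coloring scheme there is an infinite language $L$ such that no generator succeeds on $c_K$ for all $K$ with $L\subseteq^*K$. In particular, stable generation fails for the collection of cofinite subsets of $L$.
\end{theorem}

\begin{proof}
Suppose not, and take $\gamma$, $b$ and $\Phi$ from Proposition~\ref{prop:reflect}. All strategies below have length $\gamma$. Let $(s_*,A_*)$ be the first move of $b$.

For each finite sequence $T$ of examples, let $Z_T$ be the set of marked languages $(x,A,B)$ with the following property. For every $a\in B$, there is a strategy $b'$ with $[b']\subseteq[b]$ such that
\begin{itemize}
\item the first move $(s',A')$ of $b'$ satisfies $A\subseteq^*A'$, and
\item for every $r\in[b']$, the sequence $T$ locks $\Phi(r)$ on $x$, and $a\in\Phi(r)(T)$.
\end{itemize}
In particular, $T$ consists of examples from $x$. Being a code for a strategy is a $\boldsymbol\Pi^1_1$ property, and so are the requirements on $b'$. Hence $Z_T$ is $\boldsymbol\Sigma^1_2$. Note that its definition does not mention the scheme.

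\begin{claim}\label{cl:cover}
For every infinite $K\subseteq A_*$, there are $T$, $A$ and $B$ with $(c_K,A,B)\in Z_T$.
\end{claim}

\begin{proof}
Change the first move of $b$ to $(s_*,K)$. Every $r$ in the resulting body has $r_0\subseteq^*K$. So this body is the union of its intersection with $\Bad_K$ and the countably many Borel sets
\[
R_T=\{r\text{ in the body}: T\text{ locks }\Phi(r)\text{ on }c_K,\text{ and }\Phi(r)(T)\subseteq K\}.
\]
The Borel set $\Bad_K$ is not positive. By Corollary~\ref{cor:sigma}, some $R_T$ contains the body of a strategy $b^0$. Let $(s,A^0)$ be its first move. Then $A^0\subseteq^*K$.

We choose infinite sets $A^0\supseteq A^1\supseteq\cdots$ and numbers $a_j>j$. Given $A^j$, change the first move of $b^0$ to $(s,A^j)$. Since $\Phi(r)(T)$ is always infinite, the resulting body is covered by the Borel sets $\{r:a\in\Phi(r)(T)\}$ with $a>j$. By Corollary~\ref{cor:sigma}, there are $a_j>j$ and a strategy $b^{j+1}$, whose body lies in this one, such that $a_j\in\Phi(r)(T)$ for all $r\in[b^{j+1}]$. The first move $(s^{j+1},A^{j+1})$ of $b^{j+1}$ has $A^{j+1}\subseteq s\cup A^j$. After discarding finitely many elements, $A^{j+1}\subseteq A^j$.

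Let $A\subseteq K$ be an infinite set with $A\subseteq^*A^j$ for all $j$, and let $B=\{a_j:j\in\N\}$. The set $B$ is infinite. It lies in $K$ because $[b^{j+1}]\subseteq R_T$. The strategy $b^{j+1}$ is a witness for $a_j$, so $(c_K,A,B)\in Z_T$.
\end{proof}

\begin{claim}\label{cl:noimit}
A member $(c_K,A,B)$ of $Z_T$ imitates no member of $Z_T$.
\end{claim}

\begin{proof}
Suppose that it imitates $(x,\tilde A,\tilde B)\in Z_T$. Then $c_K\sqsubseteq x$, the set $\tilde A\cap K=A$ is infinite, and there is some $a\in\tilde B\setminus K$. Let $b'$, with first move $(s',A')$, be a witness for $a$. Since $\tilde A\subseteq^*A'$, the set $A'\cap K$ is infinite. Change the first move of $b'$ to $(s',A'\cap K)$.

Every $r$ in the resulting body has $r_0\subseteq^*K$, and this body is not contained in $\Bad_K$. So it contains an $r$ for which $\Phi(r)$ is good for $c_K$. Now $T$ locks $\Phi(r)$ on $x$, and $T$ consists of examples from $c_K$. By (L3), it locks $\Phi(r)$ on $c_K$. Goodness gives $a\in\Phi(r)(T)\subseteq K$, a contradiction.
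\end{proof}

By (F4), write each $Z_T$ as a union of $\aleph_1$ Borel sets $Z$. For each of these, let
\[
Z^\circ=\{z\in Z: z\text{ imitates no member of }Z\}.
\]
This set is coanalytic, so by (F4) it is in turn a union of $\aleph_1$ Borel sets $Y$. Altogether we obtain $\aleph_1$ Borel sets $Y$, none of which contains a member that imitates another. By Lemma~\ref{lem:imitation}, the domains of the members of each $Y$ form a Ramsey null set.

Let $K\subseteq A_*$ be infinite. By Claim~\ref{cl:cover}, some triple $(c_K,A,B)$ lies in one of the sets $Z$. By Claim~\ref{cl:noimit}, it lies in $Z^\circ$, and hence in one of the sets $Y$. Thus $[\emptyset,A_*]$ is covered by $\aleph_1$ Ramsey null sets. By (M1) and (F2), it is Ramsey null, which is absurd.
\end{proof}

Theorem~\ref{thm:mathias} proves Theorem~\ref{thm:intro2}(b). Detectors for all models give stable generation, so both tasks are solvable with two colors under the Continuum Hypothesis, and neither is solvable with finitely many colors in the Mathias model. Each of these situations is consistent with ZFC if ZFC is consistent. This completes the proof of Theorem~\ref{thm:intro2}.

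\end{document}
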